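# Sparse PCA Beyond Block-Diagonalization: Local Blocks and a Single-Exponential Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse PCA seeks the $k$-sparse direction of largest variance of a $d\times d$ covariance matrix $A$. Del Pia, Zhou and Zhu threshold $A$ at a level $\epsilon$ and run any solver on the resulting diagonal blocks, at an additive cost of $k\epsilon$. Their bounds depend on the largest block size $d^\star$, which can equal $d$ even for very sparse matrices. We remove this dependence in two ways, each at the cost of a factor $1-\delta$.

First, any solver can be run on overlapping blocks of size $\min\{d^\star,k^{O(\log K/\sqrt\delta)}\}$, where $K$ measures the thresholded row sums of $A$ relative to the optimum. This contains their theorem as a special case. For bounded $K$ and fixed $\delta$ the blocks have size polynomial in $k$, whereas recent methods based on graph balls give quasi-polynomial size.

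Second, a feasible vector of value at least $(1-\delta)\mathsf{OPT}-(k-1)\epsilon$ can be found deterministically in time $O(d^2+d\,(C\delta^{-5/2})^k\kappa^{k-1})$. Here $\kappa$ is at most $\|A\|_2/\mathsf{OPT}$ and at most $\max\{1,d^\star/k\}$. For bounded $\kappa$ and fixed $\delta$ the time is $O(d^2+2^{O(k)}d)$, and the exponent $O(k)$ is optimal under Gap-ETH.

## 1 Introduction

Sparse Principal Component Analysis (Sparse PCA) restricts a principal component to $k$ of the $d$ features. The restriction makes the component easier to interpret, but it also makes the problem NP-hard to approximate within some constant factor (Chan et al., 2016). It is therefore useful to know when a large instance can be reduced to small ones.

Del Pia, Zhou and Zhu (2024) give such a reduction. Let $G_\epsilon$ be the graph joining $i\ne j$ when $|A_{ij}|>\epsilon$, and let $d^\star$ be the size of its largest connected component. Take a solver with multiplicative factor $m(k,d)$ and additive error $a(k,d)$. Their main theorem (Theorem 3 there) shows that running it on every component yields a feasible $y$ with

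$$y^\top Ay\ \ge\ \frac{\mathsf{OPT}-k\epsilon}{m(k,d^\star)}-a(k,d^\star).\tag{1}$$

With Branch-and-Bound as the solver, the time is $O(d^2+k^3d\,(d^\star)^{k-1})$.

A single chain of correlated features forces $d^\star=d$. Two later works use balls in the graph instead of components. Chin et al. (2026) use balls of radius linear in $k$. Iakovidis and Pensia (2026) use balls of radius $L$ and lose a factor $k^{1/(2L)}$, for a relaxed version of the problem. For a constant loss their blocks have size $k^{O(\log k)}$. They also describe a search based on connectivity that takes time $d^2k^{O(k)}$. All of these methods use only whether an entry exceeds the threshold. We gain by also using its magnitude.

**Our contributions.**

- We extend (1) to every block size $D$, including $D<d^\star$ (Theorem 1). When the row sums of $A$ are $O(\mathsf{OPT})$, blocks of size $k^{O(1/\sqrt\delta)}$ lose only a factor $1-\delta$, whatever the degrees and components of $G_\epsilon$.
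- We give an approximation scheme whose runtime depends on a spectral ratio $\kappa$ in place of $d^\star$ (Theorem 2). If $\|A\|_2=O(\mathsf{OPT})$, it finds a $k$-sparse $(1-\delta)$-optimal vector in time $O(d^2+2^{O(k)}d)$ for fixed $\delta$, with no additive error. To our knowledge, the best bound available from earlier methods for this class has $k^{O(k)}$ in place of $2^{O(k)}$.
- We show that $2^{O(k)}$ cannot be improved to $2^{o(k)}$ under Gap-ETH (Proposition 1).
- We extend the results to noisy covariance matrices with no block structure, and to several components with disjoint supports.

**Our techniques.** The proof of (1) rests on the fact that some near-optimal support is connected in $G_\epsilon$, so each of its cuts is crossed by one large entry. We study maximizers of penalized objectives, which have stronger properties.

With an $\ell_1$ penalty, the maximizer can be multiplied by a slowly varying cutoff at little cost. We build the cutoff from a PageRank vector and bound the cost by complex interpolation.

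With an $\ell_0$ penalty, every cut of the support is crossed by a submatrix of large spectral norm. We grow the maximizer one coordinate at a time and add up the weights of all orders in which it can be grown. This sum removes the factor $k^{\Theta(k)}$.

**Paper organization.** Section 2 defines the problem and our parameters. Section 3 gives the algorithms and their guarantees, Section 4 gives extensions, and Section 5 discusses limitations. Further related work and all proofs are in the appendix.

## 2 Problem setting and motivation

Throughout, $A\in\mathbb R^{d\times d}$ is nonzero, symmetric and positive semidefinite, $2\le k\le d$, and $\epsilon\ge0$. The problem is

$$\mathsf{OPT}:=\max\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\}.\tag{SPCA}$$

**Motivating example.** Let $G$ be the adjacency matrix of a connected $\Delta$-regular graph with $\Delta\le k/2$, with arbitrary signs on the edges. Put $A=I+G/\Delta$, so that $1\le\mathsf{OPT}\le\|A\|_2\le2$. If $\epsilon<1/\Delta$, then $d^\star=d$. If $\epsilon\ge1/\Delta$, then $k\epsilon\ge\mathsf{OPT}$. So for every threshold, (1) either fails to reduce the dimension or is vacuous. Yet the total correlation of each feature with the others is bounded. We measure this in two ways.

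**Definition 1 (row-sum ratio).**

$$\rho:=\max_i\sum_{j\ne i}(|A_{ij}|-\epsilon)_+,\qquad K:=\max\{e,\ \rho/\mathsf{OPT}\}.$$

**Definition 2 (spectral ratio).**

$$\ell:=\min_{B:\,\|A-B\|_\infty\le\epsilon}\ \max_{1\le|T|<k}\|B_{[d]\setminus T,\,T}\|_2,\qquad \kappa:=\max\{1,\ \ell^2/\mathsf{OPT}^2\}.$$

In the example, $K=e$ and $\kappa=1$ already at $\epsilon=0$. Our algorithms do not need to know $K$, $\kappa$ or the minimizing $B$.

**Additional notation.** For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute entry. Since $A\succeq0$, we have $\|A\|_\infty\le\mathsf{OPT}\le k\|A\|_\infty$. We write $R(z)=z^\top Az/\|z\|_2^2$ and $t_+=\max\{t,0\}$. The vector $z_T$ agrees with $z$ on $T$ and is zero elsewhere. Runtimes count arithmetic operations.

## 3 Our approach

### 3.1 Algorithms

The first method keeps the small components of $G_\epsilon$ and covers the large ones by overlapping blocks. Each such block comes from the push procedure of Andersen, Chung and Lang (2006).

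**Algorithm 1: Local block.** *Input:* a nonnegative matrix $P$, an index $i$, an integer $D$.

1. Set $p\gets0$ and $r\gets e_i$.
2. While some $j$ has $r_j\ge2/D$, set $c\gets r_j$, $\ p\gets p+ce_j$ and $r\gets r-ce_j+\frac c2Pe_j$.
3. Return $T_i:=\operatorname{supp}(p)$.

**Algorithm 2: Sparse PCA via local blocks.** *Input:* $A,k,\epsilon$, an integer $D\ge3$, a solver $\mathcal A$.

1. Make every component of $G_\epsilon$ of size at most $D$ a block.
2. If larger components exist, then $\rho>0$. Set $P_{ij}=(|A_{ij}|-\epsilon-\rho/D)_+/\rho$ for $i\ne j$, and $P_{ii}=0$. For each $i$ in a larger component, add the block $T_i$ given by Algorithm 1.
3. Run $\mathcal A$ on $(A_{T,T},k)$ for every block $T$. Return the best solution, padded with zeros.

When $|T|\le k$, the sub-problem in step 3 is ordinary PCA.

The second method searches over integer vectors. Given $\theta\ge0$, $\gamma>0$ and an integer $q\ge2$, define

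$$\mathcal Z_t:=\{z\in\mathbb Z^d:\ \|z\|_0=t,\ \|z\|_1\le qk\},\qquad w_j(z):=\frac{\big(|(Az)_j|-\theta\|z\|_1\big)_+^2}{\gamma^2\|z\|_2^2}.$$

**Algorithm 3: Weighted growth.** *Input:* $A,k,\theta,\gamma,q$.

1. For each $s=1,\dots,k$, do the following with fresh weights.
   - Set $\mathcal L_1\gets\mathcal Z_1$. Set $W=1$ on $\mathcal Z_1$ and $W=0$ elsewhere.
   - For $t=1,\dots,s-1$:
     - For every $z\in\mathcal L_t$, every $j\notin\operatorname{supp}(z)$ with $w_j(z)>0$, and every $c$ with $z+ce_j\in\mathcal Z_{t+1}$, add $W(z)\,w_j(z)/(t(s-t))$ to $W(z+ce_j)$.
     - Set $\mathcal L_{t+1}\gets\{z\in\mathcal Z_{t+1}:W(z)\ge2^{-k}\}$.
2. Return the union $\mathcal L$ of all the lists produced.

**Algorithm 4: Approximation scheme.** *Input:* $A,k,\epsilon$ and $\delta\in(0,1)$.

1. Set $q\gets\lceil2/\sqrt\delta\rceil$, $\ \theta\gets\epsilon+\delta\|A\|_\infty/(4k)$ and $U\gets k\|A\|_\infty$.
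2. Run Algorithm 3 with $\gamma=\delta U/(16k)$. Let $z$ maximize $R$ over $\mathcal L$.
3. If $R(z)+(k-1)\epsilon<U/4$, halve $U$ and go to step 2. Otherwise return $\mathcal L$ and $y=z/\|z\|_2$.

### 3.2 Approximation guarantees and computational speedups

We first compare our parameters with $d^\star$.

**Lemma 1.** *Let $\Delta$ be the maximum degree of $G_\epsilon$. Then*

$$\ell\le\rho\le\Delta\cdot\mathsf{OPT}\le(d^\star-1)\,\mathsf{OPT},\qquad \kappa\le\frac{\|A\|_2}{\mathsf{OPT}},\qquad \kappa\le\max\Big\{1,\frac{d^\star}k\Big\}.$$

#### 3.2.1 Arbitrary solvers

Suppose that, on a positive semidefinite instance of dimension $n$ with optimum $v$, the solver $\mathcal A$ takes time $g(k,n)$ and returns a feasible vector of value at least $v/m(k,n)-a(k,n)$. Suppose also that $g$, $m\ge1$ and $a\ge0$ are non-decreasing in $n$.

**Theorem 1.** *Let $D\ge3$ and $D'=\min\{D,d^\star\}$. Put $\delta_D=0$ if $D\ge d^\star$, and otherwise put*

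$$\delta_D=31\left(\frac{\ln(4k)\,\ln K}{\ln(D/2)}\right)^2.$$

*Algorithm 2 runs in time $O\big(d^2+d\,(D'^2+g(k,D'))\big)$ and returns a feasible $y$ with*

$$y^\top Ay\ \ge\ \frac{(1-\delta_D)\,\mathsf{OPT}-(k-1)\epsilon}{m(k,D')}-a(k,D').$$

*In particular, $\delta_D\le\delta$ whenever $D\ge2(4k)^{6\ln K/\sqrt\delta}$.*

**Remark 1.** For $D\ge d^\star$, Algorithm 2 is the algorithm of Del Pia, Zhou and Zhu and has its runtime. Theorem 1 then gives (1) with $k-1$ in place of $k$. The new range is $D<d^\star$. For example, if $K=O(1)$ at $\epsilon=0$, every polynomial-time solver is accelerated to time $O(d^2+d\,k^{O(1/\sqrt\delta)})$, with no thresholding error.

**Remark 2.** The loss $k^{1/(2L)}$ of Iakovidis and Pensia equals $1+\delta$ at radius $L=\Theta(\log k/\delta)$. For $\Delta\ge3$, such balls can have $\Delta^{\Theta(\log k/\delta)}$ vertices. Our blocks have size $K^{O(\log k/\sqrt\delta)}$, and $K\le\Delta$ by Lemma 1. Both the base and the exponent improve.

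#### 3.2.2 Near-optimal solutions in single-exponential time

**Theorem 2.** *There is an absolute constant $C$ such that Algorithm 4 runs in time*

$$O\big(d^2+d\,(C\delta^{-5/2})^k\,\kappa^{k-1}\big)$$

*and returns a feasible $y$ with $y^\top Ay\ge(1-\delta)\mathsf{OPT}-(k-1)\epsilon$. Moreover, for every nonempty $S\subseteq[d]$ with $|S|\le k$, the list $\mathcal L$ contains a vector $z$ supported in $S$ with*

$$R(z)\ge\|A_{S,S}\|_2-\delta\,\mathsf{OPT}-(k-1)\epsilon.\tag{2}$$

**Remark 3.** Exhaustive search in $d/d^\star$ blocks of size $d^\star\ge k$ examines at least $(d/k)(d^\star/k)^{k-1}$ supports. Up to a factor $2^{O(k)}$ for fixed $\delta$, Theorem 2 therefore replaces $d^\star$ by $k\kappa$. This number is at most $d^\star$, and it can equal $k$ when $d^\star=d$.

The table compares the bounds for the example of Section 2, with $\Delta=\lfloor\sqrt k\rfloor$ and fixed $\delta$. The $O(d^2)$ preprocessing is omitted.

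| Method | Block size | Time to find a $(1-\delta)$-optimal $k$-sparse vector |
|---|---|---|
| Components of $G_\epsilon$ | $d$ | $O(k^3d^k)$ |
| Balls and connected sets of $G_\epsilon$ | $k^{O(\log k)}$ | $k^{O(k)}d$ |
| Theorems 1 and 2 | $k^{O(1)}$ | $2^{O(k)}d$ |

For the lower bound we use Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) in its bounded-occurrence form. Consider 3-CNF formulas with $n$ clauses in which each variable occurs at most $b$ times. The hypothesis states that, for some constants $b$ and $\eta>0$, no $2^{o(n)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\eta n$ clauses.

**Proposition 1.** *Under Gap-ETH there is a constant $\delta_0>0$ such that no algorithm finds a $(1-\delta_0)$-optimal solution of (SPCA) in time $2^{o(k)}d^{O(1)}$, even when $\|A\|_2\le3\,\mathsf{OPT}$.*

## 4 Extensions

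### 4.1 A statistical model without blocks

Del Pia, Zhou and Zhu study noisy observations of a block-diagonal matrix. With an exact solver they obtain error $3k\epsilon$, where $\epsilon$ bounds the noise entrywise. Given such a bound, we need no block structure.

**Corollary 1.** *Let $\Sigma\succeq0$ have Sparse PCA value $\lambda_\Sigma$, and suppose $\|A-\Sigma\|_\infty\le\epsilon\le\lambda_\Sigma/(2k)$. Then Algorithm 4 returns $y$ with $y^\top\Sigma y\ge(1-\delta)\lambda_\Sigma-3k\epsilon$, and its runtime bound holds with $\kappa\le4\|\Sigma\|_2/\lambda_\Sigma$.*

The runtime thus depends on the norm of the population covariance, even when the sample covariance has a much larger norm.

### 4.2 Several components

Del Pia, Zhou and Zhu ask for an extension to multiple components. Property (2) gives one for disjoint supports.

**Corollary 2.** *Let $nk\le d$. Consider maximizing $\sum_{h=1}^nx_h^\top Ax_h$ over $k$-sparse unit vectors with pairwise disjoint supports. A solution within additive error $n(\delta\,\mathsf{OPT}+(k-1)\epsilon)$ can be found deterministically in time*

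$$O\big(d^2+2^{O(nk)}\,\delta^{-5k/2}\,\kappa^{k-1}\,d\log d\big).$$

## 5 Discussion

Sparse PCA can be localized even when the thresholded matrix is connected. Bounded row sums give sub-problems of size polynomial in $k$, and a bounded spectral ratio gives a single-exponential approximation scheme.

These are worst-case results with large constants, and we report no experiments. The polynomial block size requires $K=O(1)$. We do not improve the $k^{O(\log k)}$ bound of Iakovidis and Pensia for their relaxed problem on arbitrary matrices. We leave open whether $\kappa=O(1)$ suffices for polynomial blocks, and whether the factor $\kappa^{k-1}$ is necessary for fixed $\delta$.

## Appendix A. Additional related work

The closest works are Del Pia, Zhou and Zhu (2024) and Iakovidis and Pensia (2026). The latter handle every positive semidefinite matrix by allowing the output to be an $O(k^2)$-sparse vector or a feasible point of the semidefinite relaxation. Our outputs are always $k$-sparse.

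Enumerating connected $k$-sets costs roughly $(e\Delta)^k$ per vertex and is standard in fixed-cardinality optimization (Komusiewicz and Sorge, 2015). Kumar et al. (2026) give a fast algorithm when the population covariance has a sparse leading eigenvector. Low-rank methods (Papailiopoulos et al., 2013; Del Pia, 2022) need small rank or a decaying spectrum, whereas Theorem 2 allows $\Omega(d)$ eigenvalues of order $\mathsf{OPT}$. Cheng and Hu (2026) extend block-diagonalization to orthogonal components, still using disjoint blocks.

Several of our tools are classical. Penalized forms of Sparse PCA appear in d'Aspremont et al. (2007, 2008). The identity behind Lemma 2 is the ground-state form of the IMS localization formula (Cycon et al., 1987). Conjugating by powers of a weight follows Combes and Thomas (1973). The squared-logarithm shape of $\delta_D$ parallels the Lanczos bound of Kuczyński and Woźniakowski (1992).

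## Appendix B. Deferred proofs

We write $\lambda=\mathsf{OPT}$, and $\|\cdot\|$ for the Euclidean norm of a vector.

### B.1 Proof of Lemma 1

Soft-threshold the off-diagonal entries of $A$ at level $\epsilon$. The off-diagonal part of the result is symmetric with absolute row sums at most $\rho$, so its spectral norm is at most $\rho$. Hence $\ell\le\rho$. Also $\rho\le\Delta\|A\|_\infty\le\Delta\lambda$, and $\Delta\le d^\star-1$.

Let $u$ be a $k$-sparse unit vector. Then $\|Au\|^2\le\|A\|_2\,u^\top Au\le\|A\|_2\lambda$. Taking $B=A$ gives $\kappa\le\|A\|_2/\lambda$.

For every $k$-sparse unit vector $v$, Cauchy–Schwarz gives $|v^\top Au|\le\lambda$. Thus $\|(Au)_J\|\le\lambda$ whenever $|J|\le k$. For a component $\Gamma$ of $G_\epsilon$, averaging over its subsets of size $\min\{k,|\Gamma|\}$ gives

$$\|(Au)_\Gamma\|^2\le\max\{1,d^\star/k\}\,\lambda^2.$$

Let $B$ agree with $A$ inside components and vanish between them, so that $\|A-B\|_\infty\le\epsilon$. Then $B_{[d]\setminus T,T}$ is a direct sum of the matrices $A_{\Gamma\setminus T,\Gamma\cap T}$. The last bound follows. ∎

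### B.2 Proof of Theorem 1

Fix the support $S$ of an optimal solution $x^\star$. We write $fu$ for the entrywise product of two vectors.

**Lemma 2.** *For every $\theta\ge0$ there is a unit vector $u$ supported in $S$ with the following property. If $f\in\mathbb R^d$ is nonnegative and $|B_{lj}-A_{lj}|\le\theta$ for all $l\ne j$, then*

$$(fu)^\top A(fu)\ \ge\ \big(\lambda-(k-1)\theta\big)\|fu\|^2-\frac12\sum_{l,j}B_{lj}u_lu_j(f_l-f_j)^2.$$

*Proof.* Let $u$ maximize $Q(v)=v^\top Av-\theta\sum_{l\ne j}|v_lv_j|$ over unit vectors supported in $S$, and put $\nu=Q(u)$. Since $\|x^\star\|_1^2\le k$, we have $\nu\ge Q(x^\star)\ge\lambda-(k-1)\theta$.

Restrict to $S'=\operatorname{supp}(u)$. Put $\sigma=\operatorname{sign}(u)$ and $M=A_{S',S'}-\theta(\sigma\sigma^\top-I)$. For $v\in\mathbb R^{S'}$ near $u$ we have $Q(v)=v^\top Mv$. So $u$ is a critical point of this form on the unit sphere, and $Mu=\nu u$. Expanding the square now gives

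$$\frac12\sum_{l,j\in S'}M_{lj}u_lu_j(f_l-f_j)^2=\nu\|fu\|^2-(fu)^\top M(fu).$$

Since $f\ge0$, we have $(fu)^\top M(fu)=Q(fu)\le(fu)^\top A(fu)$. For $l\ne j$ we have $M_{lj}u_lu_j=A_{lj}u_lu_j-\theta|u_lu_j|\le B_{lj}u_lu_j$. Substituting these two inequalities proves the lemma. ∎

**Lemma 3.** *Suppose $\rho>0$, let $P$ be as in Algorithm 2, and let $i\in[d]$. Algorithm 1 takes time $O(D^2)$. Its output $T_i$ lies in the component of $i$ and has size at most $D$. Moreover, there is a vector $\phi\ge\mathbf 1$ with*

$$\phi_i\ge D/2,\qquad \phi_j=1\ \text{ for } j\notin T_i,\qquad P\phi\le3\phi.$$

*Proof.* The matrix $P$ is symmetric, is supported on edges of $G_\epsilon$, and has row sums at most $1$. In particular $T_i$ lies in the component of $i$. Each nonzero entry of a row contributes more than $\rho/D$ to the corresponding sum in Definition 1. So each row has fewer than $D$ nonzero entries.

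The residual $r$ stays nonnegative, and each push lowers $\|r\|_1$ by at least $c/2\ge1/D$. There are therefore at most $D$ pushes, which gives $|T_i|\le D$. Each push takes time $O(D)$ using adjacency lists and a queue.

Every push preserves the identity $p+r=e_i+\frac12Pp$. The first push gives $p_i\ge1$, and at termination $r\le(2/D)\mathbf 1$. Put $\phi=\mathbf 1+\frac D2p$. Then

$$P\phi\le\mathbf 1+D(p+r)\le3\cdot\mathbf 1+Dp\le3\phi.\qquad∎$$

*Proof of Theorem 1.* The components and the matrix $P$ take time $O(d^2)$ to compute. There are at most $d$ blocks, each of size at most $D'$. The runtime follows from Lemma 3.

Every block has a nonnegative optimum, and $m$ and $a$ are monotone. It therefore suffices to find a block whose optimum is at least

$$(1-\delta_D)\lambda-(k-1)\epsilon.\tag{3}$$

Suppose first that $D\ge d^\star$. Apply Lemma 2 with $\theta=\epsilon$. Let $B$ keep the entries of $A$ on the edges of $G_\epsilon$ and vanish elsewhere. Let $f$ be the indicator of a component that meets $\operatorname{supp}(u)$. The sum in Lemma 2 vanishes, which proves (3).

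Now suppose $D<d^\star$.

**Step 1: reductions.** Put $\Lambda=\ln(4k)\ln K$ and $\xi=\ln(D/2)/\Lambda$, so that $\delta_D=31/\xi^2$. We may assume $\delta_D<1$, and then $\xi>5$. Since $\Lambda\ge2$ and $\ln(kK)\le2\Lambda$,

$$\frac{k\rho}{D\lambda}\le\frac{kK}D\le e^{-(\xi-2)\Lambda}\le e^{-2(\xi-2)}\le\xi^{-2}.$$

Put $\theta=\epsilon+\rho/D$. It now suffices to find a block whose optimum is at least $\lambda-(k-1)\theta-30\lambda/\xi^2$. We may assume $(k-1)\theta\le\lambda$.

Let $B_{lj}=\rho P_{lj}\operatorname{sign}(A_{lj})$. This is the off-diagonal part of $A$, soft-thresholded at $\theta$. The off-diagonal part of $A_{S,S}$ is a difference of two positive semidefinite matrices of norm at most $\lambda$, so it has norm at most $\lambda$. Hence

$$\|B_{S,S}\|_2\le\lambda+(k-1)\theta\le2\lambda.\tag{4}$$

**Step 2: the cutoff.** Take $u$ from Lemma 2, and choose $i$ with $|u_i|\ge1/\sqrt k$. Take $\phi$ from Lemma 3 for this $i$. Define

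$$\beta=\frac{\ln(4k)}{2\ln(D/2)},\qquad f_j=\phi_j^\beta-1,\qquad v=fu+u.$$

The vector $fu$ is supported in $S\cap T_i$. It is therefore $k$-sparse and lies in a block, namely $T_i$ or the component of $i$. Since $f_i\ge2\sqrt k-1\ge\sqrt k$, we have

$$\|fu\|\ge1,\qquad\|v\|\le2\|fu\|.\tag{5}$$

**Step 3: interpolation.** Consider the entire function

$$F(\zeta)=\sum_{l,j}B_{lj}v_lv_j(\phi_l/\phi_j)^\zeta.$$

It is bounded on vertical strips, and it is even because $B$ is symmetric. Symmetrizing and using $v_j=\phi_j^\beta u_j$ gives

$$F(\beta)-F(0)=\frac12\sum_{l,j}B_{lj}u_lu_j(f_l-f_j)^2.\tag{6}$$

On the line $\operatorname{Re}\zeta=0$, the numbers $\phi_j^\zeta$ have modulus one. So (4) gives $|F(\zeta)|\le2\lambda\|v\|^2$. On the line $\operatorname{Re}\zeta=\frac12$, Cauchy–Schwarz and $P\phi\le3\phi$ give

$$|F(\zeta)|\le\rho\Big(\sum_{l,j}P_{lj}v_l^2\Big)^{1/2}\Big(\sum_{l,j}P_{lj}\frac{\phi_l}{\phi_j}v_j^2\Big)^{1/2}\le\sqrt3\,\rho\|v\|^2\le2\lambda K\|v\|^2.$$

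By Hadamard's three-lines theorem and evenness,

$$|F(\zeta)|\le2\lambda K^{2|\operatorname{Re}\zeta|}\|v\|^2\qquad\text{for }|\operatorname{Re}\zeta|\le\tfrac12.$$

Let $r_0=1/(2\ln K)\le\frac12$. On the disc $|\zeta|\le r_0$ we get $|F(\zeta)-F(0)|\le2(e+1)\lambda\|v\|^2$. The function $F-F(0)$ vanishes to order at least two at the origin, and $\beta/r_0=1/\xi<1$. The Schwarz lemma and (5) give

$$|F(\beta)-F(0)|\le\frac{2(e+1)\lambda\|v\|^2}{\xi^2}\le\frac{30\lambda}{\xi^2}\|fu\|^2.$$

By Lemma 2 and (6), $R(fu)\ge\lambda-(k-1)\theta-30\lambda/\xi^2$, as required. ∎

### B.3 Proof of Theorem 2

Let $q$ and $\theta$ be as in Algorithm 4, and let $\gamma>0$. We first show that pruning keeps a good vector in every support, and then that it keeps few vectors overall.

**Lemma 4.** *For every nonempty $S$ with $|S|\le k$, the output of Algorithm 3 contains a vector $z^\star$ supported in $S$ with*

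$$R(z^\star)\ge(1-\delta/4)\|A_{S,S}\|_2-(k-1)(\theta+\gamma).$$

*Proof.* Let $z^\star$ maximize $R(z)-(\theta+\gamma)\|z\|_0$ over the vectors of $\mathcal Z_1\cup\dots\cup\mathcal Z_k$ that are supported in $S$. Put $S^\star=\operatorname{supp}(z^\star)$ and $s=|S^\star|$.

**Step 1: the value of $z^\star$.** Let $x$ be a top unit eigenvector of $A_{S,S}$. Round $\sqrt{k/\delta}\,x$ to a nearest integer vector $\hat z$. The rounding error has norm at most $\sqrt k/2$. Hence $\hat z\ne0$, and $x$ is within distance $\sqrt\delta/2$ of the line spanned by $\hat z$. Since $A_{S,S}\succeq\|A_{S,S}\|_2\,xx^\top$, we get $R(\hat z)\ge(1-\delta/4)\|A_{S,S}\|_2$.

Also $\|\hat z\|_1\le k/\sqrt\delta+k/2\le qk$, so $\hat z$ is a candidate in the definition of $z^\star$. This gives the stated bound on $R(z^\star)$.

**Step 2: every cut of $S^\star$ is heavy.** Let $T\subset S^\star$ have size $t$, with $1\le t<s$. Put $z=z^\star_T$ and $z'=z^\star-z$. Both are candidates, so

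$$R(z^\star)-R(z)\ge(\theta+\gamma)(s-t),\qquad R(z^\star)-R(z')\ge(\theta+\gamma)t.$$

Their supports are disjoint, so by the AM–GM inequality

$$\begin{aligned}2z'^\top Az&=\big(R(z^\star)-R(z)\big)\|z\|^2+\big(R(z^\star)-R(z')\big)\|z'\|^2\\&\ge2(\theta+\gamma)\sqrt{t(s-t)}\,\|z\|\,\|z'\|.\end{aligned}$$

Thus $\|(Az)_{S^\star\setminus T}\|\ge(\theta+\gamma)\sqrt{t(s-t)}\,\|z\|$. On the other hand, the definition of $w_j$ and the bound $\|z\|_1\le\sqrt t\,\|z\|$ give

$$|(Az)_j|\le\big(\gamma\sqrt{w_j(z)}+\theta\sqrt t\big)\|z\|.$$

Applying the triangle inequality in $\mathbb R^{S^\star\setminus T}$ yields

$$\sum_{j\in S^\star\setminus T}w_j(z^\star_T)\ge t(s-t).\tag{7}$$

**Step 3: $z^\star$ survives.** Consider the pass of Algorithm 3 with this value of $s$. Let $\mu_t$ be the total weight of the vectors $z^\star_T$, with $T\subseteq S^\star$ and $|T|=t$, that belong to $\mathcal L_t$. Then $\mu_1=s$.

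By (7), each such vector sends at least its own weight in total to the vectors $z^\star_{T\cup\{j\}}$ with $j\in S^\star\setminus T$. There are $\binom s{t+1}$ restrictions of $z^\star$ at level $t+1$, and each pruned one has weight below $2^{-k}$. Hence $\mu_{t+1}\ge\mu_t-\binom s{t+1}2^{-k}$. Summing over $t$ gives $\mu_s>s-1\ge0$. The only restriction at level $s$ is $z^\star$ itself, so $z^\star\in\mathcal L_s$. ∎

**Lemma 5.** *If $H\ge\ell^2/\gamma^2$, then in every pass of Algorithm 3,*

$$|\mathcal L_t|\le d\,(4eq)^k\,\frac{H^{t-1}}{((t-1)!)^2}.$$

*Proof.* Let $B$ attain the minimum in Definition 2. Since $\theta\ge\epsilon$, we have $|(Az)_j|-\theta\|z\|_1\le|(Bz)_j|$. Therefore

$$\sum_{j\notin\operatorname{supp}(z)}w_j(z)\le H\qquad\text{whenever }1\le\|z\|_0<k.\tag{8}$$

Ignoring the pruning can only increase weights. Unrolling the recursion, the total weight at level $t$ is therefore at most

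$$\sum_{c_1,\dots,c_t}\ \sum_{j_1,\dots,j_t}\ \prod_{h=1}^{t-1}\frac{w_{j_{h+1}}(c_1e_{j_1}+\dots+c_he_{j_h})}{h(s-h)}.$$

Here the $j_h$ are distinct indices, and the $c_h$ are nonzero integers with $\sum_h|c_h|\le qk$.

Fix $c_1,\dots,c_t$. Sum over $j_t,j_{t-1},\dots,j_2$ in this order using (8), and then over $j_1$. Since $s-h\ge t-h$, the inner sum is at most $dH^{t-1}/((t-1)!)^2$.

The number of choices of $c_1,\dots,c_t$ is $2^t\binom{qk}t$. Since $t\le k\le qk/2$, this is at most $2^k\binom{qk}k\le(2eq)^k$. Finally, every member of $\mathcal L_t$ has weight at least $2^{-k}$. ∎

*Proof of Theorem 2.* We have $(k-1)(\theta-\epsilon)\le\delta\lambda/4$ and $(k-1)\gamma\le\delta U/16$. By Lemma 4, in every round and for every $S$, the list contains a vector $z$ supported in $S$ with

$$R(z)\ge\|A_{S,S}\|_2-\frac{\delta\lambda}2-\frac{\delta U}{16}-(k-1)\epsilon.\tag{9}$$

**Termination.** Initially $\lambda\le U\le k\lambda$. In a round with $U\le\lambda$, applying (9) to an optimal support gives $R(z)+(k-1)\epsilon\ge7\lambda/16\ge U/4$, so the algorithm stops. Hence there are $O(\log k)$ rounds, and $U>\lambda/2$ in each of them.

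**Accuracy.** If $(k-1)\epsilon>\lambda$, then (2) is trivial, because $\mathcal L$ contains every $e_i$. Otherwise the stopping rule gives $U\le8\lambda$ in the last round, and (9) implies (2). Taking $S$ optimal gives the bound on $y$.

**Runtime.** In every round $\gamma\ge\delta\lambda/(32k)$. So Lemma 5 applies with $H=(32k/\delta)^2\kappa$.

We compute the adjacency lists of $G_\theta$ once, in time $O(d^2)$. Let $B$ attain the minimum in Definition 2. If $j$ is a neighbor of $i$ in $G_\theta$, then $|B_{ji}|>\theta-\epsilon\ge\delta\lambda/(4k^2)$. Taking $T=\{i\}$ in Definition 2 gives $\sum_{j\ne i}B_{ji}^2\le\kappa\lambda^2$. So every degree of $G_\theta$ is at most $16k^4\kappa/\delta^2\le k^2H$.

If $j\notin\operatorname{supp}(z)$ and $w_j(z)>0$, then $j$ has a $G_\theta$-neighbor in $\operatorname{supp}(z)$. Thus each $z$ has at most $k^3H$ candidate indices $j$, each with at most $2qk$ values of $c$. We store vectors as sorted lists of index–value pairs and merge equal vectors by radix sort. Including the evaluation of $R$, the cost is $qk^{O(1)}H$ per expanded vector, plus $O(k(d+qk))$ per level.

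Only levels $t\le k-1$ are expanded. Since $H\ge k^2$, the bound of Lemma 5 is non-decreasing in $t$. The total cost over all rounds, passes and levels is therefore at most

$$qk^{O(1)}\,d\,(4eq)^k\frac{H^{k-1}}{((k-2)!)^2}\ \le\ qk^{O(1)}\,d\,(4eq)^k\Big(\frac{1024e^2\kappa}{\delta^2}\Big)^{k-1},$$

where we used $k^{k-1}/(k-1)!\le e^{k-1}$. Since $q\le3/\sqrt\delta$, this is at most $d\,(C\delta^{-5/2})^k\kappa^{k-1}$ for an absolute constant $C$. ∎

### B.4 Proof of Proposition 1

Take a formula as in Gap-ETH with $k$ clauses. Create one vertex for each occurrence of a literal, so that $k\le d\le3k$. Join two vertices if they belong to the same clause or are contradictory. Let $G$ be the adjacency matrix. All degrees are at most $\Delta:=b+2$. The independence number equals the maximum number of simultaneously satisfiable clauses.

Put $M=\Delta^2/\eta$ and

$$A=\Delta I-G+\frac Mk\mathbf 1\mathbf 1^\top\succeq0.$$

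Partition $[d]$ into at most three sets of size at most $k$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Hence $\|A\|_2\le3\,\mathsf{OPT}$.

If the formula is satisfiable, the normalized indicator of an independent $k$-set has value $\Delta+M$.

Suppose instead that every assignment violates at least $\eta k$ clauses. Then every $k$-set $S$ spans at least $\eta k$ edges, since deleting one endpoint of each edge leaves an independent set. Let $x$ be a unit vector supported in $S$. Put $h=\mathbf 1_S/\sqrt k$ and $\sigma=(1-\langle x,h\rangle^2)^{1/2}$. The matrix $xx^\top-hh^\top$ has trace norm $2\sigma$, so $x^\top Gx\ge2\eta-2\Delta\sigma$. Consequently

$$x^\top Ax\le\Delta+M-2\eta+2\Delta\sigma-M\sigma^2\le\Delta+M-\eta.$$

Take $\delta_0=\eta/(2(\Delta+M))$. A $(1-\delta_0)$-approximation distinguishes the two cases. Since $d\le3k$, a runtime of $2^{o(k)}d^{O(1)}$ would contradict Gap-ETH. ∎

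### B.5 Proofs in Section 4

*Proof of Corollary 1.* Every feasible $x$ satisfies $|x^\top(A-\Sigma)x|\le k\epsilon$. Hence $\lambda\ge\lambda_\Sigma-k\epsilon\ge\lambda_\Sigma/2$. By Theorem 2,

$$y^\top\Sigma y\ge y^\top Ay-k\epsilon\ge(1-\delta)\lambda_\Sigma-3k\epsilon.$$

Taking $B=\Sigma$ in Definition 2 gives $\ell^2\le\|\Sigma\|_2\lambda_\Sigma$, as in the proof of Lemma 1. So $\kappa\le4\|\Sigma\|_2/\lambda_\Sigma$. ∎

*Proof of Corollary 2.* Run Algorithm 4, and apply (2) to the supports of an optimal solution. This shows that $\mathcal L$ contains $n$ disjointly supported vectors whose Rayleigh quotients sum to within the stated error of the optimum.

We find an equally good tuple by color-coding (Alon et al., 1995). Naor et al. (1995) construct, in time $2^{O(nk)}d\log d$, a family of $2^{O(nk)}\log d$ maps $[d]\to[nk]$ such that every set of size at most $nk$ is mapped injectively by some member.

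For each map and each color set $J\subseteq[nk]$, keep the best vector of $\mathcal L$ whose support has image $J$, if there is one. Dynamic programming over subsets then finds the best $n$ pairwise disjoint color sets in time $O(n3^{nk})$.

Disjoint color sets give disjoint supports, so every tuple found is feasible after normalization. Some map is injective on the union of the supports of the good tuple, so the best tuple found is at least as good. The proof of Theorem 2 gives $|\mathcal L|\le d\,(C\delta^{-5/2})^k\kappa^{k-1}$, which yields the runtime. ∎
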